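\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{boxedminipage}
\usepackage{cite}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{hypothesis}{Hypothesis}[section]

\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\x}{\mathbf x}
\newcommand{\tx}{\tilde{\mathbf x}}
\newcommand{\ii}{\mathbf i}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\GM}{GM}

\title{Order-Independent Approximation Exponents for $\ell_1$-Regularized Sparse Rank-$1$ Approximation to Nonnegative Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic polynomial-time algorithm is given for $\ell_1$-regularized sparse rank-$1$ approximation to nonnegative tensors of any fixed order $d$. Its bound concerns the regularized objective and holds for all regularization parameters. The exponent of the bound does not depend on the order: with $n$ the largest dimension, the ratio is $n^{-1/4-\eps}$ in general and $n^{-1/(2\ee)-\eps}$ for equal parameters. The $\ell_0$ penalty is covered as well. For the $\ell_0$- and $\ell_1$-constrained models, the same method gives $n^{-d/8-\eps}$. Under the planted dense subhypergraph hypothesis, the exponent $d/8$ is optimal for every $d\geq4$, so at high orders it is much easier to penalize sparsity than to constrain it. Under the same hypothesis, $1/4$ and $1/(2\ee)$ cannot be lowered below $3/16$ and $1/(4\sqrt{\ee})$. The main tool is a computable list of subtensors in which every subtensor is dominated, in geometric mean, by a nested chain.
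\end{abstract}

\section{Introduction}

Sparse rank-$1$ approximation asks for an outer product of sparse vectors that explains as much of a given tensor as possible. It is the basic step of sparse higher-order PCA \cite{allen}, sparse tensor decomposition \cite{sun} and co-clustering \cite{psb}. In many of these applications the data are counts, intensities or link weights, and so the tensor is entrywise nonnegative.

Sparsity is imposed either by a constraint \cite{sun} or by an $\ell_1$ penalty \cite{allen,psb,wang}. The known worst-case ratios for these models deteriorate quickly with the order. Consider a tensor of order $d$ with all dimensions equal to $n$. Without sparsity, the ratio $n^{-(d-2)/2}$ was obtained in \cite{hlz}, and $n^{-(d-2)/4}$ for nonnegative data in \cite{bgglt}. With at most $r$ nonzeros per factor, \cite{my0} extended the matrix algorithms of \cite{cpr} and obtained ratios such as $r^{-(d-1)/2}$ and $(r/n)r^{-(d-2)/2}$. The $\ell_1$-regularized model was treated by Mao and Yang \cite{my1}, whose work is our starting point. Their ratio is at best $n^{-(d-2)/2}$. It requires the regularization parameters to be below $1/\sqrt n$, and it bounds the multilinear term rather than the regularized objective. They left the analysis of the $\ell_0$-regularized and $\ell_1$-constrained models open.

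It is therefore natural to ask how well the regularized objective itself can be approximated, and whether a penalty is any easier to handle than a constraint. This paper studies both questions for nonnegative tensors. For every fixed order and all parameters, we approximate the $\ell_1$-regularized problem with ratio $n^{-1/4-\eps}$, in the sense of \eqref{eq:ratio} below. The ratio improves to $n^{-1/(2\ee)-\eps}$ if the parameters are equal, and to $n^{-1/8-\eps}$ if only one mode is penalized. For the $\ell_0$ penalty the same bounds hold with the exponents doubled. For the two constrained models we obtain $n^{-d/8-\eps}$. Assuming that planted dense subhypergraphs are hard to detect, we show that $1/8$ is optimal, that $d/8$ is optimal for $d\geq4$, and that the other two $\ell_1$ exponents are within a factor $4/3$ of the best exponents valid for all orders.

The closest earlier method is the log-density framework for densest subgraph problems \cite{bccfv,cdkkr,cdm}. From it we take the ideas of guessing a constant number of indices of the optimum and of using planted random hypergraphs as hard instances. Our algorithm does not follow a fixed caterpillar, as those of \cite{bccfv,cdm} do. It repeatedly rescales marginals of a distribution on the entries, and it is analyzed through moments whose order increases slowly from $0$ to $1$. The outcome is a structural result that does not refer to any objective, Theorem \ref{th:chain}. The nesting in that theorem is what produces the constants $1/4$ and $1/(2\ee)$.

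Sect.~\ref{sec:model} states the models and the notion of ratio. Sect.~\ref{sec:alg} gives the algorithms and proves their bounds. Sect.~\ref{sec:hard} constructs hard examples, and Sect.~\ref{sec:concl} concludes.

{\bf Notation.} Throughout, $\A\in\mathbb R^{n_1\times\cdots\times n_d}$ is nonzero and nonnegative, with entries $\A_\ii$, $\ii=(i_1,\ldots,i_d)$, and $n:=\max_jn_j\geq2$. For $\x=(\x_1,\ldots,\x_d)$ we write $\A\x:=\langle\A,\x_1\circ\cdots\circ\x_d\rangle$. The Euclidean norm is $\|\cdot\|$, $[m]:=\{1,\ldots,m\}$, and $a_+:=\max\{a,0\}$. A \emph{box} is a product $B=B_1\times\cdots\times B_d$ of nonempty sets $B_j\subseteq[n_j]$. We put
\[
\A(B):=\sum_{\ii\in B}\A_\ii,\qquad \x^B_j:=\frac{\mathbf 1_{B_j}}{\sqrt{|B_j|}},\qquad v(B):=\A\x^B=\frac{\A(B)}{\sqrt{|B_1|\cdots|B_d|}}.
\]
The geometric mean of positive numbers $z_1,\ldots,z_L$ is $\GM_\ell z_\ell$. Implied constants may depend on $d$ and on the accuracy, but not on $n$, $\A$ or the regularization parameters.

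\section{Regularized and Constrained Sparse Rank-$1$ Approximation}\label{sec:model}

Fix $q\in[0,1]$. Let $\phi(\mathbf y):=\sum_i|\mathbf y(i)|^q$ if $q>0$, and $\phi(\mathbf y):=\|\mathbf y\|_0$ if $q=0$. Given $\omega_1,\ldots,\omega_d\geq0$, the regularized problem is
\begin{equation}\label{prob:reg}
\max~\A\x-P(\x)\quad{\rm s.t.}~\|\x_j\|=1,~1\leq j\leq d,\qquad P(\x):=\sum_{j=1}^d\omega_j\phi(\x_j).
\end{equation}
The case $q=1$ is the model of \cite{my1}, a spherical version of that in \cite{allen}. The case $q=0$ is the $\ell_0$-regularized model. We put
\[
\gamma:=1-q/2\in[1/2,1],
\]
so that $\phi(\x^B_j)=|B_j|^\gamma$.

Given integers $1\leq r_j\leq n_j$, the constrained problems are
\begin{equation}\label{prob:con}
\max~\A\x\quad{\rm s.t.}~\|\x_j\|=1,~\|\x_j\|_0\leq r_j,~1\leq j\leq d,
\end{equation}
and its relaxation in which $\|\x_j\|_0\leq r_j$ is replaced by $\|\x_j\|_1\leq\sqrt{r_j}$. Since $\A\geq0$, taking absolute values of a feasible point never decreases any of these objectives.

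The optimal value of \eqref{prob:reg} can be zero or negative, so a quotient of objective values is not meaningful. We use the notion that is customary for a reward minus a cost \cite{svw,hfwk}. A feasible $\x$ has \emph{ratio $\rho$ against} a nonnegative feasible $\tx$ if
\begin{equation}\label{eq:ratio}
\A\x-P(\x)\geq\rho\,\A\tx-P(\tx).
\end{equation}
It has \emph{ratio $\rho$} if this holds against every such $\tx$. If $P$ is taken to be $0$ on a constraint set and $+\infty$ outside it, this is the usual ratio. The regularized and the constrained models are thus measured in the same way.

\section{Approximation Algorithms and Their Bounds}\label{sec:alg}

We first reduce all the models to boxes. The proof combines a dyadic decomposition with the block decomposition used in sparse recovery \cite{crt}.

\begin{lemma}\label{lem:flat}
Let $\x_1,\ldots,\x_d$ be unit vectors. Then $\phi(\x_j)\geq\|\x_j\|_1^{2\gamma}\geq1$. Moreover, there is a box $S$ with $|S_j|\leq\|\x_j\|_1^2$ for all $j$ and
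\[
\A\x\leq(\log_2n+3)^d\,v(S).
\]
\end{lemma}
\begin{proof}
For a unit vector $\mathbf y$, H\"older's inequality gives
\[
1\leq\|\mathbf y\|_1\leq\phi(\mathbf y)^{1/(2-q)}\big(\|\mathbf y\|^2\big)^{(1-q)/(2-q)}=\phi(\mathbf y)^{1/(2\gamma)},
\]
which is the first claim.

Next sort $|\mathbf y|$ in nonincreasing order and put $r:=\lfloor\|\mathbf y\|_1^2\rfloor\geq\|\mathbf y\|_1^2/2$. Split the first $r$ positions into the blocks $[2^t,2^{t+1})\cap[r]$, and the other positions into consecutive blocks of length $r$, the last possibly shorter. For a block $K$ let $c_K:=\sqrt{|K|}\max_{i\in K}|\mathbf y(i)|$. There are at most $\log_2n+1$ blocks of the first kind, and each has $c_K\leq1$ because $|\mathbf y(i)|\leq i^{-1/2}$. On a block of the second kind, $|\mathbf y|$ is at most its mean over the preceding $r$ positions, so these $c_K$ sum to at most $\|\mathbf y\|_1/\sqrt r\leq\sqrt2$. Hence
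\[
|\mathbf y|\leq\sum_Kc_K\frac{\mathbf 1_K}{\sqrt{|K|}},\qquad|K|\leq r,\qquad\sum_Kc_K\leq\log_2n+3.
\]
Apply this to every $\x_j$, expand by multilinearity using $\A\geq0$, and let $S$ be the product of blocks with the largest value.
\end{proof}

The algorithms build one list of boxes, which depends neither on the penalty nor on the parameters, and then choose from it. The boxes come from thresholding the marginals of certain distributions. Let $\Omega:=[n_1]\times\cdots\times[n_d]$. For a probability distribution $\nu$ on $\Omega$, let $\nu_j$ be its $j$-th marginal. We use three operations.

\emph{Thresholding.} Let $\mathcal B(\nu)$ be the family of boxes whose $j$-th side consists of the indices of the $\min\{2^{t_j},n_j\}$ largest entries of $\nu_j$, for integers $t_j\geq0$. Ties are broken by index. The family contains $\Omega$ and has at most $D:=(\log_2n+2)^d$ members.

\emph{Refitting to the data.} Let $\Gamma\nu$ be the average of the distributions
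\[
\ii\mapsto\A_\ii\mathbf 1_B(\ii)/\A(B)
\]
over all $B\in\mathcal B(\nu)$ with $\A(B)>0$.

\emph{Updating.} For a strictly positive distribution $\nu$ and any distribution $\sigma$, put
\begin{equation}\label{eq:update}
U(\nu,\sigma)(\ii):=\frac1{d+2}\Big(\nu(\ii)+\Gamma\nu(\ii)+\sum_{j=1}^d\nu(\ii)\frac{\sigma_j(i_j)}{\nu_j(i_j)}\Big).
\end{equation}
The $j$-th term of the sum replaces the $j$-th marginal of $\nu$ by that of $\sigma$, as in iterative proportional fitting \cite{ds}. Thus $U(\nu,\sigma)$ is a distribution, and $U(\nu,\sigma)\geq\nu/(d+2)$.

Fix an integer $L\geq1$ and put $M:=L^2$. For strictly positive $\nu$ we define finite sets of distributions recursively. The set $\N_0(\nu)$ consists of all point masses on $\Omega$. For $h\geq1$, the set $\N_h(\nu)$ consists of all distributions that can be reached from $\nu$ by at most $M$ steps of the form
\[
\tau\longmapsto U(\tau,\sigma),\qquad\sigma\in\N_{h-1}(\tau).
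\]
In particular $\nu\in\N_h(\nu)$ for $h\geq1$. A sequence $\nu^0,\ldots,\nu^L$ is \emph{admissible} if $\nu^0$ is uniform and $\nu^\ell\in\N_{L+1-\ell}(\nu^{\ell-1})$ for $1\leq\ell\leq L$. Every admissible sequence satisfies, entrywise,
\begin{equation}\label{eq:mono}
\nu^{\ell'}\geq(d+2)^{-ML}\nu^\ell\quad(\ell'\geq\ell),\qquad\nu^0\geq n^{-d}.
\end{equation}

A \emph{slice} of $\A$ is obtained by fixing the index in some set of modes, possibly none or all. We regard it as a tensor of order $d$ whose fixed modes have dimension one, and we keep the same $n$.

\medskip\noindent
\begin{boxedminipage}{0.98\textwidth}\small
\begin{equation}\label{alg:list}
{\rm Algorithm}~~\mathcal L={\rm box\_list}(\A,L)\tag{L}
\end{equation}
1. For every nonzero slice of $\A$, enumerate its admissible sequences $\nu^0,\ldots,\nu^L$.

2. For each sequence and each choice of $C^\ell\in\mathcal B(\nu^\ell)$, $1\leq\ell\leq L$, put into $\mathcal L$ the $L$ boxes $B^\ell$ with sides $B^\ell_j:=C^\ell_j\cup\cdots\cup C^L_j$.

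3. Return $\mathcal L$.
\end{boxedminipage}

\medskip\noindent
\begin{boxedminipage}{0.98\textwidth}\small
\begin{equation}\label{alg:reg}
{\rm Algorithm}~~\x={\rm regularized}(\A,\omega_1,\ldots,\omega_d,L)\tag{R}
\end{equation}
1. Compute $\mathcal L$ by Algorithm \ref{alg:list}.

2. Return $\x^B$ for a box $B\in\mathcal L$ that maximizes $v(B)-P(\x^B)$.
\end{boxedminipage}

\medskip\noindent
\begin{boxedminipage}{0.98\textwidth}\small
\begin{equation}\label{alg:con}
{\rm Algorithm}~~\x={\rm constrained}(\A,r_1,\ldots,r_d,L)\tag{C}
\end{equation}
1. Compute $\mathcal L$ by Algorithm \ref{alg:list}.

2. Truncate each $B\in\mathcal L$ as follows. For $j=1,\ldots,d$, if $|B_j|>r_j$, keep the $r_j$ indices of $B_j$ that contribute most to the current sum $\A(B)$.

3. Return $\x^B$ for a truncated box of largest value.
\end{boxedminipage}
\medskip

If $m_h$ bounds the size of every $\N_h(\nu)$, we may take $m_0=n^d$ and $m_h=(1+m_{h-1})^M$. So for fixed $d$ and $L$ the algorithms use polynomially many operations. Each distribution results from a bounded number of rational updates, so for rational $\A$ the list is also computed in polynomial bit complexity. Since a single nonzero entry is a slice, $\mathcal L$ contains a box with one element.

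\subsection{Analysis of the approximation bounds}

The next lemma is the core of the analysis. The distributions $\mu$ and $g_j$ stand for the unknown optimum. They are used only to point out one of the sequences that the algorithm enumerates. Put
\[
\Lambda:=2(d+2)^Ln^{d/M},\qquad Q:=2(d+1)(d+2)\Lambda,\qquad\Xi:=Q^L=O(n^{d/L}).
\]

\begin{lemma}\label{lem:core}
Let $\mu$ be a distribution on $\Omega$, and let $g_j$ be a distribution on $[n_j]$ for each $j$. There are an admissible sequence and an index $\ii$ with $\mu(\ii)>0$ such that, with geometric means over $1\leq\ell\leq L$,
\begin{align}
\GM_\ell\nu^\ell(\ii)&\leq\Xi\,\mu(\ii),\label{eq:core1}\\
g_j(i_j)&\leq\Xi\,\GM_\ell\nu^\ell_j(i_j)&&(1\leq j\leq d),\label{eq:core2}\\
\Gamma\nu^\ell(\ii)&\leq\Xi\,\nu^\ell(\ii)&&(1\leq\ell\leq L).\label{eq:core3}
\end{align}
\end{lemma}
\begin{proof}
Let $\theta_\ell:=\ell/L$. Along with $\nu^\ell$ we construct a distribution $\mu^\ell$ on $\Omega$ and nonnegative vectors $g^\ell_j$ such that
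\begin{equation}\label{eq:inv}
\sum_{i\in[n_j]}g^\ell_j(i)\,\sigma_j(i)^{\theta_\ell}\leq1\qquad\text{for all }\sigma\in\N_{L-\ell}(\nu^\ell)\text{ and all }j.
\end{equation}
Start with $\mu^0:=\mu$ and $g^0_j:=g_j$. Then \eqref{eq:inv} holds because $\theta_0=0$. Now let $1\leq\ell\leq L$ and suppose that stage $\ell-1$ is complete.

\emph{Choice of $\nu^\ell$.} For a distribution $\tau$ define
\[
\Phi(\tau):=\sum_{\ii}\mu^{\ell-1}(\ii)\Big(\frac{\tau(\ii)}{\nu^{\ell-1}(\ii)}\Big)^{\theta_\ell}.
\]
Then $\Phi(\nu^{\ell-1})=1$, and \eqref{eq:mono} gives $\Phi(\tau)\leq(d+2)^{ML}n^d<\Lambda^M$ for every $\tau$. Starting from $\nu^{\ell-1}$, take a step $\tau\mapsto U(\tau,\sigma)$ with $\sigma\in\N_{L-\ell}(\tau)$ that multiplies $\Phi$ by more than $\Lambda$, as long as such a step exists. The process stops after fewer than $M$ steps. Its end point $\nu^\ell$ lies in $\N_{L+1-\ell}(\nu^{\ell-1})$ and satisfies $\Phi(\nu^\ell)\geq1$.

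Define the distribution
\[
\pi(\ii):=\frac{\mu^{\ell-1}(\ii)}{\Phi(\nu^\ell)}\Big(\frac{\nu^\ell(\ii)}{\nu^{\ell-1}(\ii)}\Big)^{\theta_\ell}.
\]
The stopping rule says that $\mathbb E_\pi\big(U(\nu^\ell,\sigma)/\nu^\ell\big)^{\theta_\ell}\leq\Lambda$ for every $\sigma\in\N_{L-\ell}(\nu^\ell)$. Keeping one term of \eqref{eq:update} at a time, we obtain for all these $\sigma$ and all $j$
\begin{equation}\label{eq:stable}
\mathbb E_\pi\Big(\frac{\Gamma\nu^\ell}{\nu^\ell}\Big)^{\theta_\ell}\leq(d+2)\Lambda,\qquad
\sum_i\pi_j(i)\Big(\frac{\sigma_j(i)}{\nu^\ell_j(i)}\Big)^{\theta_\ell}\leq(d+2)\Lambda.
\end{equation}

\emph{Choice of $g^\ell_j$.} Put
\[
g^\ell_j(i):=\frac{\pi_j(i)}{(d+2)\Lambda\,\nu^\ell_j(i)^{\theta_\ell}}.
\]
The second inequality of \eqref{eq:stable} is then exactly \eqref{eq:inv} at stage $\ell$.

\emph{Choice of $\mu^\ell$.} Since $\nu^\ell\in\N_{L-(\ell-1)}(\nu^{\ell-1})$, we may take $\sigma=\nu^\ell$ in \eqref{eq:inv} at stage $\ell-1$. This gives
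\[
\mathbb E_{\ii\sim\pi}\,\frac{g^{\ell-1}_j(i_j)\,\nu^\ell_j(i_j)^{\theta_{\ell-1}}}{\pi_j(i_j)}\leq1\qquad(1\leq j\leq d).
\]
Apply Markov's inequality, with the factor $2(d+1)$, to these $d$ expectations and to the first one in \eqref{eq:stable}. With $\pi$-probability at least $1/2$, the index $\ii$ satisfies
\begin{equation}\label{eq:good}
\Big(\frac{\Gamma\nu^\ell(\ii)}{\nu^\ell(\ii)}\Big)^{\theta_\ell}\leq Q,\qquad
g^{\ell-1}_j(i_j)\leq Q\,g^\ell_j(i_j)\,\nu^\ell_j(i_j)^{1/L}\quad(1\leq j\leq d).
\end{equation}
Let $\mu^\ell$ be $\pi$ conditioned on this event. As $\Phi(\nu^\ell)\geq1$,
\begin{equation}\label{eq:tilt}
\mu^\ell\leq2\,\mu^{\ell-1}\,(\nu^\ell/\nu^{\ell-1})^{\theta_\ell}.
\end{equation}
This completes stage $\ell$.

\emph{Choice of $\ii$.} Both $\mu^L$ and $\nu^L$ sum to one, so some $\ii$ has $\mu^L(\ii)\geq\nu^L(\ii)>0$. By \eqref{eq:tilt} it lies in the support of every $\mu^\ell$. Hence $\mu(\ii)>0$, and \eqref{eq:good} holds for every $\ell$. Multiplying the inequalities \eqref{eq:tilt} yields
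\[
\nu^L(\ii)\leq\mu^L(\ii)\leq2^L\mu(\ii)\,\nu^L(\ii)\prod_{\ell=0}^{L-1}\nu^\ell(\ii)^{-1/L}.
\]
Since $\nu^L(\ii)/\nu^0(\ii)\leq n^d$, it follows that $\GM_\ell\nu^\ell(\ii)\leq2^Ln^{d/L}\mu(\ii)$, which implies \eqref{eq:core1}. At stage $L$, \eqref{eq:inv} applies to all point masses with $\theta_L=1$, and so $g^L_j\leq1$. Chaining the second inequality of \eqref{eq:good} over $\ell$ now gives \eqref{eq:core2}. The first inequality of \eqref{eq:good} gives \eqref{eq:core3}, because $1/\theta_\ell\leq L$.
\end{proof}

We can now state the structural result. Put
\[
\Delta:=\max\{D\,\Xi^2,\;2L(d+2)^{ML}\,\Xi\}=O(n^{3d/L}).
\]

\begin{theorem}\label{th:chain}
For every box $S$ with $\A(S)>0$, the list $\mathcal L$ of Algorithm \ref{alg:list} contains nested boxes $B^1\supseteq\cdots\supseteq B^L$ such that
\begin{equation}\label{eq:chain}
\GM_\ell\A(B^\ell)\geq\A(S)/\Delta,\qquad\GM_\ell|B^\ell_j|\leq\Delta\,|S_j|\quad(1\leq j\leq d),
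\end{equation}
and $B^\ell_j=S_j$ whenever $|S_j|=1$. In particular,
\begin{equation}\label{eq:value}
\GM_\ell v(B^\ell)\geq\Delta^{-1-d/2}\,v(S).
\end{equation}
\end{theorem}
\begin{proof}
Work in the slice that contains $S$ and fixes the modes with $|S_j|=1$. This ensures the claim about those modes. Apply Lemma \ref{lem:core} with $\mu(\ii):=\A_\ii\mathbf 1_S(\ii)/\A(S)$ and with $g_j$ uniform on $S_j$. The resulting index $\ii$ lies in $S$ and has $\A_\ii>0$.

Let $b^\ell_j:=1/\nu^\ell_j(i_j)$. At most $b^\ell_j$ entries of $\nu^\ell_j$ are as large as $\nu^\ell_j(i_j)$. So some $C^\ell\in\mathcal B(\nu^\ell)$ contains $\ii$ and has $|C^\ell_j|\leq2b^\ell_j$ for all $j$. Let $B^\ell$ be the boxes formed from these in Step 2. They are nested. By \eqref{eq:mono}, $b^{\ell'}_j\leq(d+2)^{ML}b^\ell_j$ for $\ell'\geq\ell$, and therefore
\[
|B^\ell_j|\leq2L(d+2)^{ML}b^\ell_j.
\]
By \eqref{eq:core2}, $\GM_\ell b^\ell_j\leq\Xi|S_j|$. This proves the second part of \eqref{eq:chain}.

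The definition of $\Gamma$ and \eqref{eq:core3} give
\[
\frac{\A_\ii}{D\,\A(B^\ell)}\leq\frac{\A_\ii}{D\,\A(C^\ell)}\leq\Gamma\nu^\ell(\ii)\leq\Xi\,\nu^\ell(\ii).
\]
By \eqref{eq:core1}, the geometric mean of the right-hand side is at most $\Xi^2\A_\ii/\A(S)$. This proves the first part of \eqref{eq:chain}, and \eqref{eq:value} follows from the two parts.
\end{proof}

The boxes of the chain may be much larger than $S$. Under a constraint they must be truncated, and the losses in the different modes multiply. Under a penalty they can be kept, and the cost is governed by the single mode that is most oversized. This is why the order does not enter the next bound.

\begin{theorem}\label{th:reg}
Fix $d\geq2$ and $\eps>0$, and let $L$ be a large enough constant. Let $\omega_1,\ldots,\omega_d\geq0$ be arbitrary, $J:=\{j:\omega_j>0\}$ and $p:=|J|$. Against every nonnegative feasible $\tx$, the output of Algorithm \ref{alg:reg} has ratio
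\[
\rho=c\,n^{-\gamma I-\eps},\qquad c=c(d,\eps)>0,
\]
for each of the following choices of $I$.
\begin{enumerate}
\item[(i)] In all cases, $I=\dfrac{p}{2(p+1)}<\dfrac12$.
\item[(ii)] If $p\geq1$ and the nonzero parameters are equal, $I=\kappa\ln(1/\kappa)\leq1/\ee$, where $n^\kappa:=\max_{j\in J}\|\tx_j\|_1^2$ and $I=0$ for $\kappa=0$.
\end{enumerate}
In particular, the $\ell_1$-regularized problem is approximated with ratio $c\,n^{-1/4-\eps}$ in general, $c\,n^{-1/(2\ee)-\eps}$ for equal parameters, and $c\,n^{-1/8-\eps}$ if $p=1$.
\end{theorem}
\begin{proof}
Let $P_0:=P-\sum_j\omega_j$, which is nonnegative on feasible points by Lemma \ref{lem:flat}. Inequality \eqref{eq:ratio} is unchanged if $P$ is replaced by $P_0$ on both sides. We prove it for
\[
\rho:=\frac{n^{-\gamma I}}{4d\,(\log_2n+3)^d\,\Delta^{2+d/2+\ln L}}.
\]
This is at least $c\,n^{-\gamma I-\eps}$ once $3d(2+d/2+\ln L)/L\leq\eps/2$.

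A box with one element has $v(B)-P_0(\x^B)\geq0$. So we may assume that
\begin{equation}\label{eq:positive}
\rho\,\A\tx-P_0(\tx)>0.
\end{equation}
Let $S$ be the box given by Lemma \ref{lem:flat} for $\tx$. Then $\A(S)>0$, and Theorem \ref{th:chain} provides a chain $B^1\supseteq\cdots\supseteq B^L$. For $j\in J$ put $k_j:=\|\tx_j\|_1^2$ in case (i) and $k_j:=n^\kappa$ in case (ii). In both cases
\begin{equation}\label{eq:kj}
|S_j|\leq k_j,\qquad\omega_j(k_j^\gamma-1)\leq P_0(\tx).
\end{equation}
In case (ii), the second inequality uses the mode at which the maximum is attained. Define
\[
\lambda_\ell:=\max\big(\{1\}\cup\{|B^\ell_j|/k_j:j\in J\}\big).
\]

We first bound the penalty. If $k_j<2$, then $|S_j|=|B^\ell_j|=1$, and mode $j$ contributes nothing to $P_0(\x^{B^\ell})$. If $k_j\geq2$, then $k_j^\gamma\leq4(k_j^\gamma-1)$, and by \eqref{eq:kj} mode $j$ contributes at most $\omega_j\lambda_\ell^\gamma k_j^\gamma\leq4\lambda_\ell^\gamma P_0(\tx)$. Hence
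\begin{equation}\label{eq:pen}
P_0(\x^{B^\ell})\leq4d\,\lambda_\ell^\gamma\,P_0(\tx).
\end{equation}

We next use the nesting to show that
\begin{equation}\label{eq:lambda}
\GM_\ell\lambda_\ell\leq\Delta^{1+\ln L}\,n^I.
\end{equation}

\emph{Case (i).} The claim is trivial for $p=0$, so let $p\geq1$. Let $a^\ell_j:=\log_n|B^\ell_j|$, and let $\bar a_j$ be its arithmetic mean over $\ell$. By \eqref{eq:chain} and \eqref{eq:kj}, $\bar a_j\leq\log_n(\Delta k_j)$. Thus $\GM_\ell\lambda_\ell\leq\Delta\,n^{\Psi(a)}$, where
\[
\Psi(a):=\frac1L\sum_{\ell=1}^L\max_{j\in J}(a^\ell_j-\bar a_j)_+.
\]
The function $\Psi$ is convex. Since the boxes are nested, $a$ lies in the polytope given by $1\geq a^1_j\geq\cdots\geq a^L_j\geq0$ for $j\in J$. So it suffices to bound $\Psi$ at a vertex. There each sequence $a_j$ is a run of ones followed by zeros. Let $t_1\leq\cdots\leq t_p$ be the fractions of ones, and put $t_0:=0$, $t_{p+1}:=1$. The $\ell$-th term of the sum is $1-t_i$ when $t_{i-1}<\ell/L\leq t_i$. Therefore
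\[
\Psi=\sum_{i=1}^{p+1}(t_i-t_{i-1})(1-t_i)=\frac12\Big(1-\sum_{i=1}^{p+1}(t_i-t_{i-1})^2\Big)\leq\frac{p}{2(p+1)}.
\]

\emph{Case (ii).} Let $j\in J$. The first $\ell$ sides in mode $j$ have size at least $|B^\ell_j|$, and the others have size at least one. So \eqref{eq:chain} gives $|B^\ell_j|^{\ell/L}\leq\Delta n^\kappa$. Together with $|B^\ell_j|\leq n$, this yields
\[
\lambda_\ell\leq\Delta^{L/\ell}\,n^{f(\ell/L)},\qquad f(\theta):=\min\{1,\kappa/\theta\}-\kappa\geq0.
\]
Since $f$ is nonincreasing, $\frac1L\sum_\ell f(\ell/L)\leq\int_0^1f=\kappa\ln(1/\kappa)$. Also $\sum_\ell1/\ell\leq1+\ln L$. This proves \eqref{eq:lambda}.

Finally, Lemma \ref{lem:flat}, \eqref{eq:value} and \eqref{eq:lambda} show that the geometric mean of $v(B^\ell)/\lambda_\ell^\gamma$ is at least $4d\rho\,\A\tx$. Choose $\ell$ for which this quotient is at least its mean. By \eqref{eq:pen} and \eqref{eq:positive},
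\[
v(B^\ell)-P_0(\x^{B^\ell})\geq4d\,\lambda_\ell^\gamma\big(\rho\,\A\tx-P_0(\tx)\big)\geq\rho\,\A\tx-P_0(\tx).
\]
The output of the algorithm is at least as good as $B^\ell$.
\end{proof}

\begin{remark}
Exact comparison of irrational numbers is not needed in Algorithm \ref{alg:reg}. One may round $v(B)$ down and $P_0(\x^B)$ up, each within a factor $2$. The last step of the proof then holds with $\rho/4$.
\end{remark}

\begin{remark}
The normalized least-squares model of \cite{wang} reduces to maximizing $\frac12(\A\x)^2-P(\x)$ over unit vectors. Averaging $v(B^\ell)^2/\lambda_\ell^\gamma$ in the last step shows that the best box of $\mathcal L$ satisfies \eqref{eq:ratio} with $\frac12(\A\,\cdot)^2$ in place of $\A\,\cdot$, with the same exponents for large enough $L$.
\end{remark}

The bound for the constrained models follows from the same chain.

\begin{theorem}\label{th:con}
Fix $d\geq2$ and $\eps>0$, let $L$ be a large enough constant, and write $r_j=n^{\kappa_j}$. The output $\x$ of Algorithm \ref{alg:con} is feasible for \eqref{prob:con} and for its $\ell_1$ relaxation. For every $\tx$ feasible for either problem,
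\[
\A\x\geq c\,n^{-\frac12\sum_j\kappa_j(1-\kappa_j)-\eps}\,|\A\tx|\geq c\,n^{-d/8-\eps}\,|\A\tx|,\qquad c=c(d,\eps)>0.
\]
\end{theorem}
\begin{proof}
Feasibility follows from $\|\x_j\|_0=\|\x_j\|_1^2\leq r_j$. We may assume $\tx\geq0$ and $\A\tx>0$. Lemma \ref{lem:flat} gives a box $S$ with $|S_j|\leq r_j$. Let $B^\ell$ be its chain.

Truncating mode $j$ keeps at least the fraction $r_j/|B^\ell_j|$ of the sum, so it divides the value by at most $\max\{1,|B^\ell_j|/r_j\}^{1/2}$. For $1\leq b\leq n$ we have $b^{\kappa_j}\leq r_j$, and hence $\max\{1,b/r_j\}\leq b^{1-\kappa_j}$. By \eqref{eq:chain}, the geometric mean of the total loss is at most $\prod_j(\Delta r_j)^{(1-\kappa_j)/2}$. By \eqref{eq:value}, some truncated box has value at least
\[
\Delta^{-1-d}\,n^{-\frac12\sum_j\kappa_j(1-\kappa_j)}\,v(S).
\]
Now use Lemma \ref{lem:flat}, $\Delta=O(n^{3d/L})$ and $\kappa_j(1-\kappa_j)\leq1/4$.
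\end{proof}

\section{Hard Random Examples}\label{sec:hard}

We use the two random models of \cite{dmw}. In the \emph{null} model, each $u$-subset of $[N]$ is a hyperedge independently with probability $N^{-\beta}$. In the \emph{planted} model, each vertex is first put into a set $Z$ independently with probability $N^{t-1}$. The probability $N^{-\beta}$ is then replaced by $N^{-\alpha}$ for the subsets of $Z$.

\begin{hypothesis}[Planted dense subhypergraph]\label{hyp}
Fix $u\geq3$, $0<t\leq1/2$ and $0<t\beta<\alpha<\beta<u-1$. For every randomized polynomial-time test, the acceptance probabilities under the two models differ by $o(1)$ as $N\to\infty$.
\end{hypothesis}

This is a distributional form of the Hypergraph Dense vs Random conjecture of \cite{cdm}. It is unproved. In exactly this range, Dhawan, Mao and Wein \cite[Theorem 2.2]{dmw} proved that no polynomial of degree $N^{o(1)}$ weakly separates the two models.

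Let $\mathcal H$ be the adjacency tensor of the hypergraph. It has order $u$, and $\mathcal H_\ii=1$ if $\{i_1,\ldots,i_u\}$ is a hyperedge, while $\mathcal H_\ii=0$ otherwise. Write $v_{\mathcal H}$ for the value of a box in $\mathcal H$.

\begin{lemma}\label{lem:random}
Let the parameters be as in Hypothesis \ref{hyp}, with $\beta\geq1$ and $\alpha<ut$. The following hold with probability $1-o(1)$. In the null model, every box $B$ satisfies
\begin{equation}\label{eq:null}
v_{\mathcal H}(B)\leq O(\log N)\Big(1+N^{-\beta}\prod_{j=1}^u|B_j|^{1/2}\Big).
\end{equation}
In the planted model, $N^t/2\leq|Z|\leq2N^t$ and $v_{\mathcal H}(Z^u)\geq c\,N^{ut/2-\alpha}$ for a constant $c>0$.
\end{lemma}
\begin{proof}
A binomial variable $X$ satisfies $\mathbb E\,\ee^X\leq\ee^{2\mathbb EX}$, and so $\Pr[X\geq2\mathbb EX+y]\leq\ee^{-y}$. Let $b$ be the length of the largest side of $B$, and let $V:=\prod_j|B_j|$. In the null model, the number of hyperedges that have an ordering in $B$ is binomial with mean at most $N^{-\beta}V$. At most $N^{ub}$ boxes have largest side $b$. A union bound with $y=(u+1)b\ln N$ gives, for all boxes,
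\[
\mathcal H(B)\leq u!\,\big(2N^{-\beta}V+(u+1)b\ln N\big).
\]
Since $\beta\geq1$, the same tail bound shows that every $(u-1)$-set lies in at most $2+u\ln N$ hyperedges. Hence also $\mathcal H(B)\leq(2+u\ln N)V/b$. As $\min\{b,V/b\}\leq\sqrt V$, the two bounds imply \eqref{eq:null}.

The planted claims follow from Chernoff bounds for $|Z|$ and for the number of hyperedges inside $Z$, whose conditional mean is of order $N^{ut-\alpha}\to\infty$.
\end{proof}

For the regularized problem we take an outer product of several such tensors, with different planted exponents $t$. This imitates the staircases in the proof of Theorem \ref{th:reg}.

\begin{theorem}\label{th:hard}
Assume Hypothesis \ref{hyp}. Let $\eps>0$, and let $q$ and $\kappa$ be rational. No randomized polynomial-time algorithm achieves any of the following ratios, with probability at least $2/3$, on all nonnegative tensors of order $d$.
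\begin{enumerate}
\item[(i)] Ratio $n^{-3\gamma/8+\eps}$ for \eqref{prob:reg}, if $d\geq d_0(\eps)$.
\item[(ii)] Ratio $n^{-\gamma\kappa\ln(\sqrt{\ee}/(2\kappa))+\eps}$ for \eqref{prob:reg} with equal parameters, if $0<\kappa\leq1/2$ and $d\geq d_0(\eps,\kappa)$. This holds even if the ratio is required only against points with $\max_j\|\tx_j\|_1^2\in[n^\kappa/2,2n^\kappa]$.
\item[(iii)] Ratio $n^{-1/8+\eps}$ for \eqref{prob:reg} with $q=1$ and one penalized mode, if $d\geq3$.
\item[(iv)] Ratio $n^{-d\kappa(1-\kappa)/2+\eps}$ for \eqref{prob:con} or its $\ell_1$ relaxation with $r_j=\lceil2n^\kappa\rceil$, if $2/d\leq\kappa\leq1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\eps$ is rational. All exponents chosen below are rational, and $n$ runs through perfect powers for which the positive powers of $n$ used in the constructions are integers.

For (iv), take $\A=\mathcal H$ with $u=d$, $N=n$, $t=\kappa$, $\beta=d\kappa/2\in[1,d/4]$ and $\alpha=t\beta+\delta$, where $0<\delta<\eps/2$ is small. In the null model, Lemmas \ref{lem:flat} and \ref{lem:random} bound the value of every feasible point by a power of $\log n$. In the planted model, the box $Z^d$ gives a feasible point of value at least $c\,n^{d\kappa(1-\kappa)/2-\delta}$. An algorithm with the stated ratio would return a value above $n^{\eps/2}$ and so distinguish the models.

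For (i)--(iii), we choose $0=t_0<t_1<\cdots<t_s=1/2$ and numbers $a_i\in(0,1]$ with $a_1=1$, and put
\[
h_i:=a_i(1-t_i),\qquad h_{s+1}:=0,\qquad w_i:=\gamma(h_i-h_{i+1}),
\]
\[
E:=\sum_{i=1}^st_iw_i=\gamma\sum_{i=1}^s(t_i-t_{i-1})h_i.
\]
The choices are as follows.
\begin{itemize}
\item For (i), $a_i=1$ and $t_i=i/(2s)$. Then $E=\gamma\big(\frac38-\frac1{8s}\big)$.
\item For (ii), $t_1,\ldots,t_s$ are equally spaced from $\kappa$ to $1/2$, and $a_i=\kappa/t_i$. As $s\to\infty$,
\[
E\to\gamma\Big(\kappa(1-\kappa)+\int_\kappa^{1/2}\Big(\frac\kappa\theta-\kappa\Big)d\theta\Big)=\gamma\kappa\ln\frac{\sqrt{\ee}}{2\kappa}.
\]
If $\kappa=1/2$, we take $s=1$, which gives this value exactly.
\item For (iii), $s=1$. Then $E=1/8$.
\end{itemize}
Fix $s$ so that the ratio in question is at least $n^{-E+\eps/2}$, and so that $t_{i+1}\leq2t_i$ for $1\leq i<s$. In each case $0<w_i\leq a_i/2$.

Let $\mathcal H_1,\ldots,\mathcal H_s$ be independent adjacency tensors with $u=3$ and parameters
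\[
N_i:=n^{a_i},\qquad t_i,\qquad\beta_i:=\tfrac32-w_i/a_i\in[1,\tfrac32),\qquad\alpha_i:=t_i\beta_i+\delta.
\]
Here $0<\delta\leq\eps/(8s)$ is small enough for Hypothesis \ref{hyp} and Lemma \ref{lem:random} to apply. Put $\A:=\mathcal H_1\circ\cdots\circ\mathcal H_s$, of order $d=3s$. Larger orders are reached by adding modes of dimension one, which change both sides of \eqref{eq:ratio} by the same constant.

For a mode $j$ of $\mathcal H_i$, put $k_j:=n^{a_it_i}$ and $\omega_j:=Wk_j^{-\gamma}$, where $W:=n^{\eps/4}$. In (ii) these parameters are equal. In (iii) we reset $\omega_2=\omega_3=0$.

Suppose that all factors are null. Let $\x$ be feasible, let $B$ be its box from Lemma \ref{lem:flat}, and put
\[
\xi:=\max_{j:\,\omega_j>0}\big(\log_n(|B_j|/k_j)\big)_+.
\]
Each penalized mode $j$ of $\mathcal H_i$ has $|B_j|/N_i\leq n^{-(h_i-\xi)_+}$, and $\mathcal H_i$ has at least $2\gamma$ penalized modes. Note that $N_i^{3/2-\beta_i}=n^{w_i}$. By \eqref{eq:null}, the factor of $v(B)$ that belongs to $\mathcal H_i$ is therefore at most $O(\log n)\,n^{y_i}$, where
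\[
y_i:=\big(w_i-\gamma(h_i-\xi)_+\big)_+=\gamma\big(\min\{h_i,\xi\}-h_{i+1}\big)_+.
\]
The number $y_i/\gamma$ is the length of $[h_{i+1},h_i]\cap[0,\xi]$, so $\sum_iy_i\leq\gamma\xi$. Hence
\[
\A\x\leq(\log n)^{O(1)}\,n^{\gamma\xi}.
\]
If $\xi>0$, then $P(\x)\geq\sum_j\omega_j|B_j|^\gamma\geq Wn^{\gamma\xi}$, and the objective is negative for large $n$. If $\xi=0$, the objective is at most a power of $\log n$. So with probability $1-o(1)$, every feasible point has objective below $W$.

Suppose that all factors are planted, and let $\tx:=\x^S$ with $S:=Z_1^3\times\cdots\times Z_s^3$. By Lemma \ref{lem:random}, with probability $1-o(1)$ we have $P(\tx)\leq2dW$ and $\A\tx\geq c\,n^{E-s\delta}$. In (ii), $\tx$ also has the required $\ell_1$ norms. By \eqref{eq:ratio}, a successful run then returns a point with objective at least $c\,n^{3\eps/8}-2dW>2W$.

The algorithm thus gives a test that accepts with probability $o(1)$ if all factors are null, and with probability at least $2/3-o(1)$ if all are planted. Replace the null factors by planted ones, one at a time. For some $i$ and infinitely many $n$, the $i$-th replacement changes the acceptance probability by at least $1/(2s)$. The other factors can be sampled in time polynomial in $N_i$. This gives a test for $\mathcal H_i$ that contradicts Hypothesis \ref{hyp}.
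\end{proof}

The exponent in (ii) is largest as $\kappa\to1/(2\sqrt{\ee})$, and that in (iv) is largest at $\kappa=1/2$. The table collects the resulting exponents, up to $\eps$. The limits in the second and third rows refer to large orders.

\begin{center}
\begin{tabular}{lcc}
\hline
Model & Achieved & Conditional limit\\
\hline
$\ell_1$ penalty on one mode, $d\geq3$ & $1/8$ & $1/8$\\
$\ell_1$ penalty, equal parameters & $1/(2\ee)\approx0.184$ & $1/(4\sqrt{\ee})\approx0.152$\\
$\ell_1$ penalty, arbitrary parameters & $1/4$ & $3/16$\\
$\ell_0$ or $\ell_1$ constraints, $d\geq4$ & $d/8$ & $d/8$\\
\hline
\end{tabular}
\end{center}

For equal parameters the comparison can be made at each sparsity level $k=n^\kappa\leq\sqrt n$. With $q=1$, Theorem \ref{th:reg} gives the ratio $k^{-\frac12\ln(1/\kappa)}$ up to $n^{\eps}$. Since $\frac12(\ln2-\frac12)<0.1$, Theorem \ref{th:hard} shows that, under the hypothesis, this cannot be improved by a factor $k^{0.1}$ for all orders.

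\section{Conclusions}\label{sec:concl}

One polynomial-size list of boxes approximates the $\ell_1$- and $\ell_0$-regularized and constrained rank-$1$ problems for a nonnegative tensor, for all parameters at once. With a penalty, the exponent of the ratio is bounded independently of the order. With a constraint, the worst-case exponent is exactly $d/8$ for $d\geq4$ under Hypothesis \ref{hyp}. The algorithmic bounds are unconditional.

We have not determined the exact exponent when several modes are penalized. The two remaining gaps in the table would close if the construction of Sect.~\ref{sec:hard} could use $t>1/2$, but the planted instances it would need are easy to detect \cite{dmw}. The proofs also use nonnegativity in an essential way. Finally, the degree of the running time grows very quickly with $d/\eps$, so the algorithms are not a practical replacement for those of \cite{my1}.

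\end{document}
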